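# Second derivative segmentation with an unknown number of break points

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper examines the minimum description length procedure of Aue, Lee and Wang (2012), which cuts a regression function into pieces of constant second derivative. Its strong consistency was obtained for a known number of break points and a noise level of order $n^{-2}$, and was conjectured for an unknown number under Gaussian errors. We study the global minimizer over all numbers of break points, for a fixed quadratic spline, a quasi-uniform design and a minimal segment length $2\le \ell_n\le\sqrt n$. For Gaussian errors of constant variance, the probability of a wrong count has exact order $n^{-1}(\ell_n+\sqrt{\log n})^{-1/2}$. If, in addition, the design is equally spaced and $\ell_n$ is nondecreasing, the procedure is strongly consistent if and only if $\sum_n n^{-1}\ell_n^{-3/2}\log n<\infty$. Consistency in probability extends to sub-Gaussian errors whose variance proxy is less than $15/4$ times their constant variance, or $9/2$ times if there is no break. Neither constant can be increased when $\ell_n=o(\log n)$. At the original noise level $n^{-2}$ and with bounded $\ell_n$, the conjecture fails whenever a break is present.

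**AMS 2000 subject classifications:** Primary 62G08; secondary 62F12, 60F15.

**Keywords and phrases:** Break point detection, discrete spline, integral test, minimum description length, strong consistency.

## 1. Introduction

A local bandwidth is easier to choose once the domain of the regression function has been divided into regions of nearly constant curvature. Aue, Lee and Wang (2012), henceforth ALW, find such regions by differencing the data twice and fitting a step function with the minimum description length (MDL) principle. Their Theorem 3.1 states that the estimated break points converge almost surely, under two restrictions. The number of break points must be known, and the noise standard deviation must shrink like the squared design spacing. They conjectured that the first restriction is unnecessary for Gaussian errors. This paper determines when that is the case.

Several lines of earlier work bear on the question. Yao (1988) proved consistency of Schwarz' criterion for changes in a Gaussian mean. Davis and Yau (2013) proved consistency of MDL for piecewise stationary series whose segments grow in proportion to the sample size. Neither model has smoothness constraints that link adjacent segments. For continuous segmented regression with a known number of segments, root-$n$ asymptotic normality goes back to Feder (1975).

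For an unknown number of changes in slope, Zheng, Eckley and Fearnhead (2022) showed that the least squares penalty $(2+\epsilon)\sigma^2\log n$ is consistent under Gaussian errors of known variance. Fryzlewicz (2026) obtained location errors of order $(\log n/n)^{1/2}$ for a variant of binary segmentation. Yu, Chatterjee and Xu (2022) treated polynomial pieces of any degree, with a penalty involving an unspecified constant and the true number of changes. Their rate for a break in the second derivative is $(\log n/n)^{1/5}$. Zheng et al. and Yu et al. let the number of changes grow, which we do not. None of these results covers the criterion of ALW, which has no tuning constant, estimates the variance, and charges as little as $\sigma^2\{2\log n+O(1)\}$ for a break point.

Our approach is to identify the cheapest ways in which the criterion can overfit. Under Gaussian errors, the dominant one is a single extra break point near an end of the sample. This leads to the exact order of the error probability and to an integral test for strong consistency. Under heavier tails, the dominant one is a cluster of four break points. Shen, Han and Han (2022) observed that a quadratic spline needs four knots to concentrate on a short interior interval, and showed that this changes the order of the minimax risk. We combine their geometric observation with a covering argument precise enough to give exact constants.

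Section 2 describes the model and the procedure, Section 3 states the results, and Section 4 concludes. All proofs are in the appendices.

## 2. The segmentation procedure

### 2.1. Background

The observations are
$$y_i=f(x_i)+\sigma_n\xi_i,\qquad i=1,\dots,n,$$
where $\xi_1,\xi_2,\dots$ is an iid sequence with mean zero and variance one. The following assumptions hold throughout.

**(A1)** The design satisfies $0\le x_1<\dots<x_n\le1$. The spacings $d_i=x_{i+1}-x_i$ lie between two fixed positive multiples of $1/n$, and $x_1$ and $1-x_n$ are $O(1/n)$. We call the design $x_i=i/n$ *canonical*.

**(A2)** The function $f$ is fixed and has the form
$$f(x)=q(x)+\sum_{j=1}^{B^0}b_j(x-\lambda_j^0)_+^2,\qquad 0<\lambda_1^0<\dots<\lambda^0_{B^0}<1,\quad b_j\neq0.$$
Here $q$ is a quadratic, meaning a polynomial of degree at most two. The case $B^0=0$ is allowed.

**(A3)** The noise level is $\sigma_n=n^{\gamma+o(1)}$ for some real $\gamma$.

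Assumption (A2) is that of ALW: $f$ is continuously differentiable and $f''$ is piecewise constant. Constant variance corresponds to $\gamma=0$, and the condition in their theorem to $\gamma=-2$.

### 2.2. Second differencing

Put $m=n-2$, and let $z_i$ be twice the second divided difference of the data at $x_i,x_{i+1},x_{i+2}$. In matrix form $\boldsymbol z=Dy$, and the covariance matrix of $\boldsymbol z$ is $\sigma_n^2V$ with $V=DD^T$.

A segmentation is a set $K=\{k_1<\dots<k_B\}\subset\{1,\dots,m-1\}$. With $k_0=0$ and $k_{B+1}=m$, its segments are $(k_{j-1},k_j]$ and have lengths $m_j=k_j-k_{j-1}$. Let
$$R(K)=\min_{\boldsymbol g}\,(\boldsymbol z-\boldsymbol g)^TV^{-1}(\boldsymbol z-\boldsymbol g),$$
where $\boldsymbol g$ ranges over the vectors that are constant on each segment.

### 2.3. The MDL criterion

The criterion of ALW is
$$\mathrm{MDL}(K)=\mathrm{pen}(K)+\frac m2\log\frac{R(K)}m,$$
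where
$$\mathrm{pen}(K)=\log(B+1)+B\log(m-1)+\frac12\sum_{j=1}^{B+1}\log m_j .$$
Call $K$ *admissible* if all $m_j\ge\ell_n$, where $\ell_n$ is an integer with $2\le\ell_n\le\sqrt n$. ALW use $\ell_n=5$.

Let $\hat K=\{\hat k_1<\dots<\hat k_{\hat B}\}$ minimize MDL over all admissible sets, with no further bound on their size. Put $t_k=(x_{k+1}+x_{k+2})/2$ and $\hat\lambda_j=t_{\hat k_j}$. For the canonical design this differs from $\hat k_j/m$ by $O(1/n)$.

We analyze the criterion exactly as defined. In particular, we keep the full matrix $V$ and the second differences that straddle a true break point.

## 3. Theoretical properties

The first theorem treats the Gaussian case. Statements about $\hat{\boldsymbol\lambda}$ are void if $B^0=0$.

**Theorem 3.1.** *Let the errors be Gaussian and let $|\gamma|<1/2$.*

*(a) As $n\to\infty$,*
$$\mathbb P(\hat B\ne B^0)\asymp\frac1{n\,(\ell_n+\sqrt{\log n})^{1/2}} .$$

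*(b) Let the design be canonical and $\ell_n$ nondecreasing. If*
$$\sum_n\frac{\log n}{n\,\ell_n^{3/2}}<\infty,\tag{1}$$
*then, with probability one, $\hat B=B^0$ for all large $n$ and*
$$\hat{\boldsymbol\lambda}-\boldsymbol\lambda^0=O\big(\sigma_n\sqrt{\log\log n/n}\big).$$
*If the series diverges, then, with probability one, $\hat B=B^0+1$ for infinitely many $n$.*

For $\ell_n\asymp(\log n)^a$, strong consistency thus holds exactly when $a>4/3$. For $\ell_n=5$ the error probability is only of order $n^{-1}(\log n)^{-1/4}$, but errors never cease.

To go beyond Gaussian errors, call $\xi_1$ *sub-Gaussian with proxy* $\kappa$ if $\mathbb Ee^{t\xi_1}\le e^{\kappa t^2/2}$ for all real $t$. Necessarily $\kappa\ge1$. Define
$$\kappa^*=\frac92\quad\text{if }B^0=0,\qquad \kappa^*=\min\Big\{\frac92,\frac{15}{4+2\gamma}\Big\}\quad\text{if }B^0\ge1.$$
Let $W$ be the $n\times(2B^0+3)$ matrix whose columns are $1,x,x^2$, the functions $(x-\lambda_j^0)_+^2$ and the functions $-2b_j(x-\lambda_j^0)_+$, evaluated at the design points. Let $\Sigma_n$ be the lower right $B^0\times B^0$ block of $(W^TW)^{-1}$. Its eigenvalues are of exact order $1/n$.

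**Theorem 3.2.** *Let $|\gamma|<1/2$.*

*(a) If $\xi_1$ is sub-Gaussian with proxy $\kappa<\kappa^*$, then $\mathbb P(\hat B=B^0)\to1$ and*
$$\sigma_n^{-1}\Sigma_n^{-1/2}(\hat{\boldsymbol\lambda}-\boldsymbol\lambda^0)\xrightarrow{d}N(0,I).$$

*(b) Suppose $\xi_1$ is sub-Gaussian and its law dominates the measure $p\,N(0,\kappa')$ for some $p>0$ and $\kappa'>\kappa^*$. If $\ell_n=o(\log n)$, then $\mathbb P(\hat B>B^0)\to1$.*

*(c) If $\xi_1$ is not sub-Gaussian and $\ell_n$ is constant, then $\limsup_n\mathbb P(\hat B>B^0)=1$.*

For a finite scale mixture of centered normal laws, both $\kappa$ and $\kappa'$ can be taken to be the largest component variance. Hence $\kappa^*$ is sharp. For example, take constant $\sigma_n$, $\ell_n=5$ and errors from $0.9\,N(0,2/3)+0.1\,N(0,4)$. The procedure is then consistent if $f$ is a single quadratic, and inconsistent if $f$ has any break.

The constants can be read informally as ratios of cost to search size. A cluster of four new break points costs $\frac92\log n$ and can be placed in about $n$ positions. A cluster that also takes over the role of a true break point costs only $3\log n$. When $\gamma=0$, it can be moved over about $n^{4/5}$ positions without harming the fit, and $3/(4/5)=15/4$.

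The next theorem shows that the range of $\gamma$ cannot be widened, except possibly by its endpoints.

**Theorem 3.3.** *Let $B^0\ge1$ and let $\xi_1$ be sub-Gaussian with proxy $\kappa$.*

*(a) If $\gamma>1/2$ and $\kappa<9/2$, then $\mathbb P(\hat B=0)\to1$.*

*(b) Let $\ell_n=n^{o(1)}$. If $\gamma<-3/2$, then, with probability one, $\hat B>B^0$ for all large $n$. If $\gamma<-1/2$ and the design is canonical, the same holds along a nonrandom subsequence.*

Part (b) includes Gaussian errors with $\gamma=-2$ and $\ell_n=5$. The conjecture of ALW is therefore false if their noise condition is retained. At so low a noise level, the criterion spends extra break points on the second differences that straddle a true break.

Finally, we record that the noise condition is unnecessary when $B^0$ is known. This statement is of a classical type and contains Theorem 3.1 of ALW for designs satisfying (A1).

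**Proposition 3.4.** *Let $\sigma_n$ be bounded, and let $\tilde{\boldsymbol\lambda}$ minimize MDL over admissible sets of size $B^0$. With no condition on the errors beyond finite variance, $\tilde{\boldsymbol\lambda}-\boldsymbol\lambda^0=o(\sigma_n)+O(1/n)$ almost surely.*

Theorem 3.2(a) is proved in Appendix B, Theorem 3.1 in Appendix C, and the remaining statements in Appendix D.

## 4. Concluding remarks

Under Gaussian errors of constant variance, second derivative segmentation needs neither the number of break points nor an upper bound on it. For the canonical design, a minimal segment length slightly above $(\log n)^{4/3}$ makes the convergence almost sure. With short segments, the procedure tolerates sub-Gaussian tails up to an explicit constant.

All results concern a fixed $f$ and the global minimizer of the criterion, and not the stepwise search that ALW use in practice. The boundary cases $\kappa=\kappa^*$ and $|\gamma|=1/2$ are not settled here.

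## Appendix A: Discrete quadratic splines

Write $L=\log n$, $\ell=\ell_n$ and $\sigma=\sigma_n$. The letters $c,C$ denote positive constants that do not depend on $n$ or $K$, and $n$ is taken large. Functions are identified with their vectors of values, and $\|\cdot\|_I$ is the Euclidean norm over the index set $I$. A vector *has $N$ pieces* if it agrees with a quadratic on each of $N$ intervals that partition $\{1,\dots,n\}$.

Let $I$ consist of $h\ge3$ consecutive indices, and let $x$ be within $Ch/n$ of the corresponding design points. Every quadratic $p$ satisfies
$$|p^{(r)}(x)|\le C(n/h)^rh^{-1/2}\|p\|_I,\qquad r=0,1,2.\tag{2}$$
Indeed, the first, third and last fifths of $I$ each contain a point where $|p|\le Ch^{-1/2}\|p\|_I$, and Lagrange interpolation at these points gives (2). For bounded $h$, any three points will do.

The column space of $W$ consists of the continuous piecewise quadratics with breaks at the $\lambda_j^0$. By (2), the eigenvalues of $W^TW/n$ lie in $[c,C]$.

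Define
$$\phi_k(x)=(x-x_{k+1})(x-x_{k+2})1\{x>t_k\}=\{(x-t_k)^2-d_{k+1}^2/4\}1\{x>t_k\},$$
and let $S_K$ be the span of $1,x,x^2$ and the $\phi_k$, $k\in K$. This is the falling factorial basis of discrete splines; see Tibshirani (2022). An element of $S_K$ agrees with a single quadratic on the indices $k_{j-1}+1,\dots,k_j+2$. Let $P_K$ be the orthogonal projection onto $S_K$.

**Lemma A.1.** *We have $\dim S_K=|K|+3$ and $R(K)=\min_{\theta\in S_K}\|y-\theta\|^2$.*

*Proof.* Since $D$ has full row rank,
$$(\boldsymbol z-\boldsymbol g)^TV^{-1}(\boldsymbol z-\boldsymbol g)=\min\{\|y-\theta\|^2:D\theta=\boldsymbol g\}.$$
The kernel of $D$ is spanned by $1$ and $x$, the vector $Dx^2$ is constant and nonzero, and $(D\phi_k)_i=2\cdot1\{i>k\}$. Both claims follow. □

The next lemma says that three knots cannot produce a spike.

**Lemma A.2.** *Let $\theta\in S_K$ and $h\ge3$. Suppose $J=\{i:|i-a|<h\}\subset\{1,\dots,n\}$ contains at most three points of $K$. Then $|\theta_i|\le Ch^{-1/2}\|\theta\|_J$ for $|i-a|\le h/2$. If $J$ contains at most two points of $K$, then also $|\theta_{i+1}-\theta_i|\le Ch^{-3/2}\|\theta\|_J$ for these $i$.*

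*Proof.* We may assume $h\ge40$. Put $H=h^{-1/2}\|\theta\|_J$. Each of $(a-h,a-h/2)$ and $(a+h/2,a+h)$ contains a run of at least $h/10$ indices that avoids $K$. On these runs $\theta$ equals quadratics $p_-$ and $p_+$. By (2), $|p_\pm|\le CH$ and $|p_\pm'|\le CHn/h$ over the range of $J$.

If no point of $K$ lies between the runs, we are done. Otherwise let $k\le k'$ be the first and last such points, and consider the slopes $s_i=(\theta_{i+1}-\theta_i)/d_i$ between the runs. A chord slope of a quadratic is its derivative at the midpoint of the chord. Hence $|s_i|\le CHn/h$ for $i\le k+1$ and for $i\ge k'+1$.

If there is no third knot, then for $k+1\le i\le k'+1$ the slope $s_i$ is linear in the midpoint and obeys the same bound. This gives both claims.

If there is a third knot, then $s_i$ is the sum of a term bounded by $CHn/h$ and a multiple of a tent function. The sum of $s_id_i$ from one run to the other is a difference of values of $p_\pm$, so it is $O(H)$. Since the tent has constant sign, $\sum|s_i|d_i\le CH$, which gives the first claim. □

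**Lemma A.3.** *There is a constant $C_0$ with the following property. Let $h\ge C_0\ell$ and $\{i:|i-a|<h\}\subset\{1,\dots,m-1\}$. For every quadratic $p$, the span of $\phi_a,\phi_{a+\ell},\phi_{a+2\ell}$ contains a vector that vanishes for $i\le a$, equals $p$ for $i>a+2\ell$, and is bounded in between by $C\max_{|i-a|<h}|p(x_i)|$.*

*Proof.* Each $\psi$ in the span equals some quadratic $p$ for $i>a+2\ell$. Put $M=\max_{a<i\le a+2\ell}|\psi_i|$. Lemma A.2 gives
$$M^2\le C(\ell/h)M^2+C\max_{|i-a|<h}p(x_i)^2,$$
which is the stated bound if $C_0$ is large. In particular, $\psi\mapsto p$ is an injective linear map between three-dimensional spaces, so it is onto. □

Choose $k_j^0$ with $t_{k_j^0}$ nearest to $\lambda_j^0$. Put $K^0=\{k_1^0,\dots,k^0_{B^0}\}$ and $\theta^0=q+\sum_jb_j\phi_{k_j^0}$. Then $K^0$ is admissible and
$$\|\theta^0-f\|\le Cn^{-1/2}.\tag{3}$$
If $|K|=B^0$ and $\theta=\tilde q+\sum_j\tilde b_j\phi_{k_j}$, let $\beta$ list the coefficients of $\tilde q-q$, the differences $\tilde b_j-b_j$, and the differences $\delta_j=t_{k_j}-\lambda_j^0$. The derivative of $(x-t)_+^2$ in $t$ is Lipschitz. Therefore, for $|\beta|\le1$,
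$$\|\theta-f-W\beta\|_\infty\le C(|\beta|^2+n^{-2}).\tag{4}$$

**Lemma A.4.** *Let $\theta\in S_K$.*

*(i) If $C\le h\le cn$ and $K$ has no point within $h$ of $k_j^0$, then $\|\theta-f\|^2\ge ch^5/n^4$.*

*(ii) If $|K|\le B^0$ and $\mu=n^{-1/2}\|\theta-f\|\le c$, then $|K|=B^0$ and $|\beta|\le C\mu$. If $B^0\ge1$, then also $n^{-2}\le C\mu$.*

*Proof.* (i) On runs of at least $h/2$ indices on either side of $\lambda_j^0$, the vector $\theta-f$ equals two quadratics whose second derivatives differ by $2b_j$. Apply (2) with $r=2$.

(ii) Apply (i) with $h$ a small multiple of $n$. It shows that each $k_j^0$ has exactly one point of $K$ within distance $h$. On the middle third of each true segment, $\theta-f$ is then a quadratic, with coefficients $O(\mu)$ by (2). The first of these quadratics is $\tilde q-q$, and consecutive ones differ by
$$(\tilde b_j-b_j)(x-\lambda_j^0)^2-2\tilde b_j\delta_j(x-\lambda_j^0)+\tilde b_j(\delta_j^2-d_{k_j+1}^2/4).$$
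Reading off the three coefficients in turn bounds $\tilde b_j-b_j$, $\delta_j$ and $d_{k_j+1}^2$ by $C\mu$. □

## Appendix B: Proof of Theorem 3.2(a)

In this appendix $\xi_1$ is sub-Gaussian with proxy $\kappa$. The condition $\kappa<\kappa^*$ is used only in the final proof.

### B.1. Preliminary bounds

Let $P$ be an orthogonal projection of rank $r$, let $0<s<1/\kappa$, and let $Z$ be an independent standard normal vector. As in Hsu, Kakade and Zhang (2012),
$$\mathbb Ee^{s\|P\xi\|^2/2}=\mathbb Ee^{\sqrt s\langle\xi,PZ\rangle}\le\mathbb Ee^{s\kappa\|PZ\|^2/2}.$$
Consequently,
$$\mathbb P(\|P\xi\|^2\ge2t)\le(1-s\kappa)^{-r/2}e^{-st}.\tag{5}$$

**Lemma B.1.** *There is an event $\Omega$ with $\mathbb P(\Omega^c)\le n^{-2}$ on which:*

*(i) $|\langle\xi,v\rangle|\le C\sqrt{NL}\,\|v\|$ for every $N$ and every $v$ with $N$ pieces;*

*(ii) $|\,\|\xi\|^2-n|\le n^{2/3}$;*

*(iii) $\|P_K\xi\|^2\le nL^{-1/4}$ whenever $|K|\le nL^{-1/2}$;*

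*(iv) $\|\xi-P_{K\cup K^0}\xi\|^2\ge cn$ for every admissible $K$.*

*Proof.* For (i), apply (5) to the quadratics on each of at most $n^2$ intervals, and then use the Cauchy–Schwarz inequality. Part (ii) follows from Bernstein's inequality. For (iii), apply (5) to each of at most $\exp(CnL^{-1/2}\log L)$ sets.

For (iv), split the indices into disjoint blocks $\{k,\dots,k+4\}$. Since $\ell\ge2$, in all but $B^0$ blocks one of $k,k+1$ lies outside $K\cup K^0$. Every element of $S_{K\cup K^0}$ is then quadratic on the first four or on the last four indices of the block. Let $U$ be the smaller of the squared distances of $\xi$ from the quadratics on these two sets.

Take distinct points $a,a'$ in the support of $\xi_1$. By (A1), $U\ge c$ when the block lies in a small fixed neighborhood of $(a,a,a',a,a)$, an event of fixed positive probability. The blocks are independent and $U$ does not depend on $K$, so Hoeffding's inequality gives (iv). This part uses no tail condition. □

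All error terms asserted on $\Omega$ below have nonrandom bounds. Assume from now on that $|\gamma|<1/2$, and put $\zeta=(y-\theta^0)/\sigma$. By (3),
$$\|\zeta-\xi\|\le n^{-c}.\tag{6}$$
To $\theta\in S_K$ associate $v=(\theta-\theta^0)/\sigma\in S_{K\cup K^0}$. Define the gain and the excess penalty by
$$G(K)=\|\zeta\|^2-\frac{R(K)}{\sigma^2}=\max_{\theta\in S_K}\{2\langle\zeta,v\rangle-\|v\|^2\},\qquad\Delta(K)=\mathrm{pen}(K)-\mathrm{pen}(K^0).$$
Note that $G(K^0)\ge0$. Let $\hat\theta$ and $\hat v$ attain $G(\hat K)$, and put $\hat r=R(\hat K)/(m\sigma^2)$. Whenever $\hat r>0$, the inequalities $\mathrm{MDL}(\hat K)\le\mathrm{MDL}(K)$ and $\log x\le x-1$ give
$$G(\hat K)-G(K)\ge2\hat r\{\Delta(\hat K)-\Delta(K)\}\qquad\text{for all admissible }K.\tag{7}$$

Set
$$\rho=(n^4\sigma^2L^3)^{1/5}=n^{\alpha+o(1)},\qquad\alpha=(4+2\gamma)/5<1.$$
Say that $K$ *covers* if, for each $j$, it has a point within $\rho$ of $k_j^0$. In that case fix a nearest such point $k_j^*$.

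**Lemma B.2.** *On $\Omega$, we have $\hat r=1+o(1)$ and $\|\hat v\|^2\le C(\hat B+1)L$. If $\hat B\le L$, then $\hat r=1+O(n^{-1/3})$ and $\hat K$ covers. In particular, $\hat B\ge B^0$.*

*Proof.* Comparison with $K^0$ gives $R(\hat K)\le e^{CL/n}\sigma^2\|\zeta\|^2$, so $G(\hat K)\ge-CL$. Lemma B.1(iv) and (6) give $\hat r\ge c$. Then (7) with $K=K^0$ yields $\mathrm{pen}(\hat K)\le Cn$, so $\hat B\le Cn/L$. By Lemma B.1(iii), $G(\hat K)\le\|P_{\hat K\cup K^0}\zeta\|^2=o(n)$. Hence $\hat r=1+o(1)$.

By Lemma B.1(i),
$$-CL\le G(\hat K)\le C\sqrt{(\hat B+1)L}\,\|\hat v\|-\|\hat v\|^2,$$
which bounds $\|\hat v\|$. If $\hat B\le L$, then $|G(\hat K)|\le CL^2$, giving the sharper bound on $\hat r$. In this case also $\|\hat\theta-f\|^2\le C\sigma^2L^2$, so $\hat K$ covers by Lemma A.4(i). □

### B.2. Counting the oversized segmentations

The following lemma is the main step. For $0<s<1/\kappa$, let
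$$\eta_s=\max\{\alpha/3,\ (2-s)/8\},$$
with the first entry omitted if $B^0=0$.

**Lemma B.3.** *Fix $s$ as above and $\epsilon,\tau>0$. Let $\mathcal K_E$ be the family of covering sets of size $B^0+E$, admissible or not. For large $n$ and all $E\ge1$,*
$$\mathbb P\big(\Omega\cap\{G(K)\ge2\Delta(K)-\epsilon EL\text{ for some }K\in\mathcal K_E\}\big)\le n^{-E(s-\eta_s-\epsilon)}.\tag{8}$$
*For $E\in\{1,2\}$,*
$$\mathbb P\big(\Omega\cap\{G(K)\ge2\tau L\text{ for some }K\in\mathcal K_E\}\big)\le n^{-s\tau+\epsilon}.\tag{9}$$

*Proof.* Let $K\in\mathcal K_E$, so that $|K|\le CE$. Put $A=K^0\cup\{0,m\}$.

*Step 1: rounding the knots.* For $k\in K$, let $h_4(k)$ be the smallest $h$ for which $[k-h,k+h]$ contains at least four points of $K$. Set $h_4(k)=\infty$ if $|K|<4$. Put
$$h(k)=\min\{h_4(k),\tfrac12\mathrm{dist}(k,A)\},\qquad J_k=\{i:|i-k|<h(k)\}.$$
Each $J_k$ contains at most three points of $K\cup K^0$. Each index lies in at most six of the $J_k$. Otherwise four centers would lie on one side of it, and the window of the farthest would contain all four.

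Let $Q_k$ be the dyadic interval of integers that contains $k$ and whose length is the largest power of two not exceeding $\max\{1,h(k)/L\}$. Cut $\{1,\dots,n\}$ at both ends of each $Q_k$ and just after each $k_j^0$. Let $T$ be the space of vectors that are quadratic on each resulting interval, and let $P_T$ be the projection onto it. Then $\dim T\le CE$, and $T$ depends on $K$ only through the cells $Q_k$.

Given $v\in S_{K\cup K^0}$, obtain $\tilde v$ by setting $v$ to zero on all cells of length greater than one. Then $\tilde v\in T$. By Lemma A.2,
$$\|v-\tilde v\|^2\le\sum_{k:\,|Q_k|>1}\frac{h(k)}L\cdot\frac C{h(k)}\|v\|_{J_k}^2\le\frac CL\|v\|^2.$$
The vector $v-\tilde v$ has at most $CE$ pieces. On $\Omega$ it follows that $\langle\zeta,v\rangle\le(\|P_T\xi\|+C\sqrt E)\|v\|$. Since also $\|P_T\xi\|\le C\sqrt{EL}$,
$$G(K)\le\|P_T\xi\|^2+CE\sqrt L.\tag{10}$$

*Step 2: choosing leaders.* We use a Vitali selection. Go through the points with $h(k)=h_4(k)$ in order of increasing $h(k)$. Declare $k$ a *leader* if its closed window $[k-h(k),k+h(k)]$ is disjoint from those of all earlier leaders. Let $A'$ consist of $A$ and the leaders. Every $k\in K$ is then within $2h(k)$ of $A'$.

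Call a leader *near* if it is within $2\rho$ of $K^0$, and *far* otherwise. Let $N_1$ and $N_2$ be the numbers of near and far leaders. Since $h(k)\le\mathrm{dist}(k,A)/2$, the closed window of a far leader contains none of the points $k_j^*$. That of a near leader contains at most one. These windows are disjoint and each contains at least four points of $K$. Therefore
$$3N_1+4N_2\le E.\tag{11}$$

Given $E$ and the leaders, there are at most $(CL^2)^{|K|}$ possible spaces $T$. To see this, assign to each $k\in K$ its nearest point of $A'$, breaking ties to the left. The assignment is nondecreasing, so it has at most $2^{|K|+|A'|}$ possible forms. Each cell has at most $CL$ possible lengths. Given its length and its assigned point, it has at most $CL$ possible positions, because $h(k)\le2L|Q_k|$.

*Step 3: the penalty.* Let $e_1,\dots,e_{N_2+B^0+1}$ be the gaps of the set formed by $A$ and the far leaders. Delete from $K$ everything except the far leaders and the $k_j^*$. Each deletion increases $\sum\log m_j$ by at most $\log2$, since $a+b\le2ab$ for positive integers. Each remaining segment is at least half as long as the corresponding $e_i$. Hence
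$$\Delta(K)\ge EL+\frac12\sum_i\log e_i-\frac{B^0+1}2L-CE.\tag{12}$$

In each true segment, mark a longest gap. Its length is at least $cn/(N_2+1)$. The far leaders are determined by their numbers in the true segments, the indices of the marked gaps, and the lengths of the $N_2$ unmarked gaps. Since $s<1$, we have $\sum_{e\le n}e^{-s/2}\le2n^{1-s/2}$. Summing over all positions of $N_2$ far leaders therefore gives
$$\sum\prod_ie_i^{-s/2}\le C^E\,n^{N_2(1-s/2)-s(B^0+1)/2}.\tag{13}$$

*Step 4: the union bound.* There are at most $(C\rho)^{N_1}$ choices of near leaders. Combine (10) and (12), apply (5) to each space $T$, and sum using (13). The probability in (8) is at most
$$\sum_{3N_1+4N_2\le E}n^{\alpha N_1+(1-s/2)N_2-sE+\epsilon E/2+o(1)E},$$
where $o(1)$ is uniform in $E$, and $N_1=0$ if $B^0=0$. By (11), $\alpha N_1+(1-s/2)N_2\le\eta_sE$. This proves (8).

If $E\le2$, then (11) shows that there are no leaders. There are thus at most $L^C$ spaces $T$, and (9) follows from (5) and (10). □

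To apply the lemma, suppose that $\Omega$ holds and $\hat B>B^0$. Put $K'=\hat K$ if $\hat B\le L$, and $K'=\hat K\cup K^0$ otherwise. Then $K'\in\mathcal K_E$ for some $E\ge1$. In the second case $E\ge L-B^0$, and passing to $K'$ raises the penalty by at most $CL$ without lowering the gain. In both cases, (7) with $K=K^0$ and Lemma B.2 give
$$G(K')\ge2\Delta(K')-o(1)EL.\tag{14}$$

### B.3. Establishing Theorem 3.2(a)

Let $\Pi$ be the projection onto the column space of $W$, and put $\beta^*=\sigma(W^TW)^{-1}W^T\xi$.

We repeatedly use the following consequence of Lemma B.1(i) and (6). Suppose $v$ and $w$ have boundedly many pieces, $\|w\|\le C\sqrt L$ and $\|v-w\|\le n^{-c}$. Then, on $\Omega$,
$$2\langle\zeta,v\rangle-\|v\|^2=2\langle\xi,w\rangle-\|w\|^2+o(1).\tag{15}$$

**Lemma B.4.** *The following hold on $\Omega$.*

*(i) There are an admissible covering set $\bar K$ of size $B^0$ and an element of $S_{\bar K}$ whose associated vector satisfies $\|\bar v-\Pi\xi\|\le n^{-c}$. Moreover, $\Delta(\bar K)=o(1)$ and $G(\bar K)\ge\|\Pi\xi\|^2-o(1)$.*

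*(ii) If $\hat B=B^0$, then the parameter $\hat\beta$ of $\hat\theta$ satisfies $|\hat\beta-\beta^*|=o(\sigma/\sqrt n)$. Moreover, every admissible $K$ with $|K|\le B^0+4$ satisfies*
$$G(K)\le\|\Pi\xi\|^2+2\Delta(K)+o(1).\tag{16}$$

*Proof.* A covering set of size $B^0$ is admissible and has $\Delta=O(\rho/n)=o(1)$.

(i) We have $|\beta^*|\le C\sigma\sqrt{L/n}$. Rounding the knot coordinates to the grid $\{t_k\}$ changes $\beta^*$ by $O(1/n)$ and defines a set $\bar K$ and a spline. This set covers because $1/2+\gamma<\alpha$. By (3) and (4),
$$\|\bar v-\Pi\xi\|\le C\Big(\frac{\sigma L}{\sqrt n}+\frac1{\sigma\sqrt n}\Big)\le n^{-c}.$$
Now apply (15).

(ii) Lemmas B.2 and A.4(ii) give $|\hat\beta|\le C\sigma\sqrt{L/n}$. As in (i), $\|\hat v-W\hat\beta/\sigma\|\le n^{-c}$. By (15),
$$G(\hat K)=\|\Pi\xi\|^2-\|W(\hat\beta-\beta^*)\|^2/\sigma^2+o(1).$$
Inequality (7) with $K=\bar K$ gives the first claim. For general $K$ it gives (16), since $\hat r=1+O(n^{-1/3})$ and $|\Delta(K)|\le CL$. □

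*Proof of Theorem 3.2(a).* The inequality $s>\eta_s$ is equivalent to $s>1/\kappa^*$. Choose $s\in(1/\kappa^*,1/\kappa)$ and $0<\epsilon<s-\eta_s$. Summing (8) over $E\ge1$ and using (14) and Lemma B.2 gives $\mathbb P(\hat B\ne B^0)\to0$.

The entries of $W$ are bounded and the eigenvalues of $W^TW/n$ lie in $[c,C]$. The Lindeberg theorem therefore applies to $\beta^*$, and Lemma B.4(ii) gives the normal limit. □

## Appendix C: Proof of Theorem 3.1

### C.1. Reduction to a boundary statistic

Let $\psi_g^+$ be the unit vector in the direction of $\phi_{m-g}$, and $\psi_g^-$ the unit vector in the direction of $(x-x_{g+1})(x-x_{g+2})-\phi_g$. They are supported on the last and the first $g$ indices, respectively. Put $Z_g^\pm=\langle\xi,\psi_g^\pm\rangle$. Let $X_j$ be the inner product of $\xi$ with the unit vector in the direction of $(I-\Pi)1\{x>\lambda_j^0\}$. All these variables are standard normal.

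**Lemma C.1.** *There are a constant $C_1$ and an event $\Omega'$ of probability at least $1-n^{-1.3}$ on which $\hat B\in\{B^0,B^0+1\}$ and the following hold.*

*(i) If $\hat B=B^0+1$, then either $X_j^2\ge2L+\log\ell-C_1$ for some $j$, or $(Z_g^\pm)^2\ge2L+\log g-C_1$ for some sign and some $g\in[\ell,n^{2/3}]$.*

*(ii) If $(Z_g^+)^2>2L+\log g+C_1$ for some $g\in[\ell,n^{2/3}]$, then $\hat B=B^0+1$.*

*Proof.* Here $\kappa=1$ and $\eta_s<1/3$. Take $s$ close to one and $\epsilon$ small. By (8) and (14), $\mathbb P(\Omega\cap\{\hat B\ge B^0+3\})\le n^{-1.9}$.

A set in $\mathcal K_2$ has $\Delta\ge2L-C$ by (12). A set in $\mathcal K_1$ has one point besides the $k_j^*$. If $g$ is the distance from that point to $\{0,m,k_1^*,\dots,k_{B^0}^*\}$, then
$$\Delta=L+\tfrac12\log g+O(1).\tag{17}$$
Apply (9) and (14) with $\tau=1.33$. Outside an event of probability $n^{-1.31}$, this excludes both $\hat B=B^0+2$ and $\hat B=B^0+1$ with $g>n^{2/3}$. Let $\Omega'$ be what remains of $\Omega$.

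(i) Now $\ell\le g\le n^{2/3}$ and $\|\hat v\|\le C\sqrt L$. Put $\rho'=\rho+n^{2/3}\le n^{1-c}$. Define $w$ on each true segment as the quadratic that $\hat v$ follows in the middle of that segment. By (2), its coefficients are $O(\sqrt{L/n})$.

Near each $k_j^0$ there are at most three points of $\hat K\cup K^0$. Lemma A.2 with $h\asymp n$ shows that $|\hat v_i|\le C\sqrt{L/n}$ there. These neighborhoods thus contribute at most $C\rho'L/n$ to $\|\hat v-w\|^2$. Where there are at most two such points, the second part of Lemma A.2 shows that the jump of $w$ at $\lambda_j^0$ is $O(\rho'\sqrt L\,n^{-3/2})$. Subtracting these jumps changes $w$ by at most $n^{-c}$ in norm.

Suppose the extra point is at distance $g$ from $k_j^*$. Then $\hat v$ is within $n^{-c}$ of the span of $1\{x>\lambda_j^0\}$ and the columns of $W$. By (15),
$$G(\hat K)\le\|\Pi\xi\|^2+X_j^2+o(1).$$

Suppose instead that it is at distance $g$ from an end. Then $\hat v$ is within $n^{-c}$ of the span of $\psi_g^\pm$ and the columns of $W$. Since $\|\Pi\psi_g^\pm\|\le C\sqrt{g/n}$, the same bound holds with $Z_g^\pm$ in place of $X_j$.

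In both cases the claim follows from (7) with $K=\bar K$, Lemma B.2 and (17).

(ii) The set $K=\bar K\cup\{m-g\}$ is admissible. Taking $v=\bar v+Z_g^+\psi_g^+$ in (15) gives $G(K)\ge\|\Pi\xi\|^2+(Z_g^+)^2-o(1)$. If $\hat B=B^0$, this contradicts (16) and (17) when $C_1$ is large. □

### C.2. The maximum of the boundary statistic

Write $Z_{g,n}$ and $\psi_{g,n}$ for $Z_g^+$ and $\psi_g^+$ at sample size $n$, padding vectors with zeros. Let $\bar\Phi$ be the standard normal tail function.

The next proof follows the double sum method of Pickands (1969). It uses Dudley's inequality (Vershynin, 2018, Theorem 8.1.6) in the following form. With probability at least $1-2e^{-t^2}$, the oscillation of a centered Gaussian process is at most
$$C\Big\{\int_0^\infty\sqrt{\log\mathsf N(\epsilon)}\,d\epsilon+t\cdot\mathrm{diam}\Big\},$$
where the covering numbers $\mathsf N(\epsilon)$ and the diameter refer to its $L^2$ metric.

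**Lemma C.2.** *Fix a real $C_2$. Let $N$ be large, let $M$ be an integer with $2\le M\le(2N)^{2/3}$, and put $u=(2\log N+\log M+C_2)^{1/2}$. Consider two cases.*

*(I) $\mathcal N=\{N\}$ and $\pi=N^{-1}M^{-1/2}\min(1,M/u)$.*

*(II) The design is canonical, $\mathcal N=\{N,\dots,2N-1\}$ and $\pi=M^{-1/2}\min(1,M/u)\min(1,u^2/M)$.*

*The probability that $Z_{g,n}>u$ for some $g\in[M,2M]$ and $n\in\mathcal N$ is at most $C\pi$. It is at least $c\pi$ if $M\ge\sqrt{\log N}$.*

*Proof.* *The metric.* Let $\delta=\|\psi_{g,n}-\psi_{g',n'}\|$. We claim that, for $|n-n'|\le2M$,
$$\delta\asymp\frac{|g-g'|}M+\Big(\frac{|n-n'|}M\Big)^{1/2},\tag{18}$$
where the lower bound is asserted only for large $M$.

First let $n=n'$. The upper bound follows from $\|\phi_{m-g}\|\asymp g^{5/2}/n^2$ and $\|\phi_{m-g}-\phi_{m-g-1}\|\le Cg^{3/2}/n^2$. For $g<g'$, the difference $\psi_{g,n}-\psi_{g',n}$ equals a quadratic on the last $g$ indices. Its derivative at $t_{m-g}$ is of exact order $nM^{-5/2}(g'-g)$, so (2) gives the lower bound.

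In case (II), changing $n$ shifts a fixed vector whose supremum and total variation are $O(M^{-1/2})$. Hence $\|\psi_{g,n}-\psi_{g,n'}\|^2\le C|n-n'|/M$. If $n<n'$, the last $\min(n'-n,\lceil g'/2\rceil)$ nonzero entries of $\psi_{g',n'}$ are at least $cM^{-1/2}$, and $\psi_{g,n}$ vanishes there. Thus $\delta^2\ge c|n-n'|/M$. The triangle inequality now gives (18).

*Upper bound.* Divide the index set into boxes containing at most $\lceil M/u\rceil$ consecutive values of $g$ and $\lceil M/u^2\rceil$ consecutive values of $n$. Since $\bar\Phi(u)\asymp(Nu\sqrt M)^{-1}$, the number of boxes needed is of order $\pi/\bar\Phi(u)$.

In a given box fix one vector $\psi_0$, and put
$$Y=\max_\psi\big|\langle\xi,\psi-\langle\psi,\psi_0\rangle\psi_0\rangle\big|,$$
the maximum being over the box. The variable $Y$ is independent of $\langle\xi,\psi_0\rangle$. By (18), the box has diameter at most $C/u$ and is covered by $C\epsilon^{-3}$ balls of radius $\epsilon/u$ for $\epsilon\le1$. Dudley's inequality gives $\mathbb P(uY>t)\le Ce^{-ct^2}$.

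Since $0\le\langle\psi,\psi_0\rangle\le1$, the maximum over the box exceeds $u$ with probability at most
$$\mathbb P(Y>u/2)+\mathbb E\big[\bar\Phi(u-Y)1\{Y\le u/2\}\big]\le Ce^{-cu^4}+C\bar\Phi(u)\,\mathbb Ee^{uY}\le C\bar\Phi(u).$$
Summing over the boxes gives the upper bound.

*Lower bound.* Take a grid with steps $\lceil C_3M/u\rceil$ in $g$ and $\lceil C_3^2M/u^2\rceil$ in $n$. For fixed $C_3$, the number of grid points is of order $\pi/\bar\Phi(u)$. For two variables $Z,Z'$ at distance $\delta$,
$$\mathbb P(Z>u,Z'>u)\le\bar\Phi\big(u/\sqrt{1-\delta^2/4}\big)\le\bar\Phi(u)e^{-u^2\delta^2/8}.$$
Suppose two grid points are $(i,i')$ steps apart and $|n-n'|\le2M$. Then (18) gives $u^2\delta^2\ge cC_3^2(i^2+|i'|)$. For large $C_3$, these joint probabilities therefore sum to at most $\bar\Phi(u)/2$ around each grid point.

Variables with $|n-n'|>2M$ are independent. They add at most $C\pi\bar\Phi(u)=o(\bar\Phi(u))$ for each grid point. Bonferroni's inequality completes the proof. □

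### C.3. Establishing Theorem 3.1

*Proof of (a).* The claimed order is at least $cn^{-5/4}$, so the complement of $\Omega'$ is negligible. In Lemma C.1(i), the variables $X_j$ contribute at most $Cn^{-1}(\ell L)^{-1/2}$, which is within the claimed order.

For $Z_g^\pm$, apply case (I) of Lemma C.2 with $N=n$ and $M=2^i\ell$, using symmetry and reflection of the design. Their contribution is at most
$$\frac Cn\sum_{i\ge0}(2^i\ell)^{-1/2}\min\Big(1,\frac{2^i\ell}{\sqrt L}\Big)\le\frac C{n(\ell+\sqrt L)^{1/2}}.$$
The lower bound follows from Lemma C.1(ii) and case (I) with $M=\lceil\ell+\sqrt L\rceil$ and $C_2=C_1+\log2$. □

*Proof of (b).* By the Borel–Cantelli lemma, $\Omega'$ almost surely holds for all large $n$. Since $\ell_n$ is nondecreasing, (1) is equivalent to $\sum_rr\,\ell_{2^r}^{-3/2}<\infty$.

Suppose (1) holds. The weight vector of $X_j$ has supremum and total variation $O(n^{-1/2})$ by (2). For $\psi_g^-$, which is supported on $\{1,\dots,g\}$, both are $O(g^{-1/2})$. Summation by parts and the law of the iterated logarithm give, almost surely,
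$$\max_j|X_j|+\max_{g\le n^{2/3}}|Z_g^-|+\sqrt n\,|\beta^*|/\sigma=O(\sqrt{\log\log n}).$$
For large $n$, only $Z_g^+$ can therefore satisfy the condition in Lemma C.1(i).

Let $N=2^r$. Sum the upper bound of case (II) over $M=2^i\ell_N$. The probability that some $Z_g^+$ satisfies that condition for some $n\in[N,2N)$ is then at most $Cr\ell_N^{-3/2}$. This is summable in $r$, so almost surely $\hat B=B^0$ for all large $n$. Lemma B.4(ii) gives the rate.

Suppose now that (1) fails. For $N=2^r$, let $F_r$ be the event in case (II) with $M=M_r=\max(\ell_{2N},r)$ and $C_2=C_1+3\log2$. Then $\mathbb P(F_r)\ge crM_r^{-3/2}$.

These probabilities have an infinite sum. This is clear if $M_r=\ell_{2N}$ for all large $r$. Otherwise $M_r=r$ infinitely often, and for each such $r$ the terms with indices in $[r/2,r]$ add up to at least $c\sqrt r$.

The event $F_r$ depends only on the $\xi_i$ with $N/2<i<2N$. Events whose indices have the same parity are thus independent, and infinitely many $F_r$ occur almost surely. By Lemma C.1(ii), each such occurrence with $r$ large gives an $n\in[N,2N)$ with $\hat B=B^0+1$. □

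## Appendix D: The remaining proofs

*Proof of Theorem 3.2(b).* On $\Omega$ we have $\hat B\ge B^0$, and $\|\Pi\xi\|^2$ is bounded in probability. By (16), it suffices to find, with probability tending to one, an admissible $K$ with $|K|\le B^0+4$ and $G(K)\ge2\Delta(K)+cL$.

Let $K_a=\{a,a+\ell,a+2\ell,a+3\ell\}$. Any four quadratics are linearly dependent. The span of the $\phi_k$, $k\in K_a$, therefore contains a unit vector $\omega_a$ supported on $(a,a+3\ell]$. For fixed $\tau>0$,
$$\mathbb P(\langle\xi,\omega_a\rangle^2\ge2\tau L)\ge p^{3\ell}\,\bar\Phi\big(\sqrt{2\tau L/\kappa'}\big)=n^{-\tau/\kappa'+o(1)}.\tag{19}$$
These events are independent as $a$ runs through the multiples of $3\ell$.

If $\kappa'>9/2$, choose $\tau\in(9/2,\kappa')$. With probability tending to one, the event in (19) occurs for some $a$ in the middle third of the first true segment. Then $K=K^0\cup K_a$ has $G(K)\ge2\tau L-o(1)$ and $\Delta(K)=\frac92L+o(L)$, as required.

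Otherwise $B^0\ge1$ and $\kappa'\alpha>3$. Choose $\alpha'<\alpha$ and $\tau$ with $3<\tau<\kappa'\alpha'$. Put $h=n^{\alpha'}$ and $k=k_1^0$. With probability tending to one, the event in (19) occurs for some $a\in(k,k+h)$.

Let $\psi$ be the vector given by Lemma A.3 for the quadratic $(x-x_{k+1})(x-x_{k+2})$. It differs from $\phi_k$ at $O(h)$ indices, by $O(h^2/n^2)$ at each. Hence
$$\|\psi-\phi_k\|^2\le Ch^5/n^4\le\sigma^2n^{-c}.$$
The vector $\theta^0+b_1(\psi-\phi_k)+\sigma\langle\xi,\omega_a\rangle\omega_a$ lies in $S_K$ for $K=(K^0\setminus\{k\})\cup K_a$. By (15), $G(K)\ge2\tau L-o(1)$, while $\Delta(K)=3L+o(L)$. □

*Proof of Theorem 3.2(c).* By a dimension count, the span of the seven vectors $\phi_a,\phi_{a+\ell},\dots,\phi_{a+6\ell}$ contains a unit vector $\omega_a$ that is supported on $(a,a+6\ell]$ and orthogonal to all quadratics. One of its coordinates has modulus at least $(6\ell)^{-1/2}$. By Chebyshev's inequality, the other coordinates contribute at most $2$ in modulus to $\langle\xi,\omega_a\rangle$ with probability at least $3/4$. Hence, for a constant $C_4$,
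$$\mathbb P(\langle\xi,\omega_a\rangle^2\ge16L)\ge\tfrac34\mathbb P(|\xi_1|>C_4\sqrt L).$$
Since $\xi_1$ is not sub-Gaussian, $n\mathbb P(|\xi_1|>C_4\sqrt L)\to\infty$ along a subsequence. Along it, the number of disjoint blocks with $\langle\xi,\omega_a\rangle^2\ge16L$ tends to infinity in probability.

Suppose $\hat B\le B^0$. Except on an event of vanishing probability, one of these blocks is at distance more than $\ell+3$ from $\hat K\cup K^0\cup\{0,m\}$. Adding its seven knots to $\hat K$ gives an admissible set $K$. As $f-\hat\theta$ is quadratic on the block,
$$G(K)-G(\hat K)\ge\langle y-\hat\theta,\omega_a\rangle^2/\sigma^2\ge16L,\qquad\Delta(K)-\Delta(\hat K)\le7.5L+C.$$
Lemma B.1(iv), comparison with $K^0$ and the law of large numbers give $0<\hat r\le1.01$ with probability tending to one. None of these needs a tail condition. The last display then contradicts (7). □

*Proof of Theorem 3.3.* (a) Here $\|f\|/\sigma\le n^{-c}$, so (6) holds with $\theta^0=0$. Take $K^0=\emptyset$, so that every set covers. The bound $\hat r=1+o(1)$, Lemma B.3 and (14) then involve $f$ only through (6), and hold as in the case $B^0=0$. Choosing $s\in(2/9,1/\kappa)$ gives $\mathbb P(\hat B\ge1)\to0$.

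(b) Let $\nu_n=\min\{\|\theta-f\|:\theta\in S_K,\ |K|\le B^0\}$. By Lemma A.4(ii),
$$\nu_n\ge c\sqrt n\,\big(n^{-2}+\min_k|t_k-\lambda_1^0|\big).$$
If $\gamma<-3/2$, then $\nu_n\ge\sigma n^c$ for all large $n$.

For the canonical design, $nt_k$ is a half-integer. By Dirichlet's approximation theorem, $n\lambda_1^0$ is within $1/4$ of an integer for infinitely many $n$. For these $n$ we have $\nu_n\ge cn^{-1/2}$, so again $\nu_n\ge\sigma n^c$ if $\gamma<-1/2$.

Fix a large $n$ with $\nu_n\ge\sigma n^c$. Apply Lemma A.3 to each quadratic $(x-\lambda_j^0)^2$, with $a=k_j^0$ and $h=C_0\ell$. This gives an admissible set $K'$ of size $3B^0$ and a vector $\theta'\in S_{K'}$ with
$$\|\theta'-f\|^2\le C\ell^5n^{-4}=o(\nu_n^2).$$
On $\Omega$, every $\theta$ with boundedly many pieces satisfies
$$\|y-\theta\|^2=\sigma^2\|\xi\|^2+\|\theta-f\|^2+O(\sigma\sqrt L\,\|\theta-f\|).$$
Hence $R(K')\le\sigma^2\|\xi\|^2+\nu_n^2/4$, whereas $R(K)\ge\sigma^2\|\xi\|^2+\nu_n^2/2$ for all $|K|\le B^0$. For such $K$,
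$$\mathrm{MDL}(K)-\mathrm{MDL}(K')\ge c\min(n,\nu_n^2/\sigma^2)-CL>0.$$
Thus $\hat B>B^0$ on $\Omega$, and the Borel–Cantelli lemma completes the proof. □

*Proof of Proposition 3.4.* Write each $\xi_i$ as a bounded centered variable plus a remainder of arbitrarily small variance. Apply Lemma B.1(i) to the first part and the strong law to the squares of the second. It follows that, almost surely, $|\langle\xi,w\rangle|\le o(\sqrt n)\|w\|$ uniformly over vectors with $2B^0+1$ pieces.

Let $\tilde\theta$ be the fitted spline and $w=\tilde\theta-\theta^0$. Comparison with $K^0$ gives $\|y-\tilde\theta\|^2\le e^{CL/n}\|y-\theta^0\|^2$. By (3), almost surely for large $n$,
$$\|w\|^2\le\{o(\sigma\sqrt n)+Cn^{-1/2}\}\|w\|+CL(\sigma^2+n^{-2}).$$
Therefore $n^{-1/2}\|\tilde\theta-f\|=o(\sigma)+O(1/n)$, and Lemma A.4(ii) gives the result. □
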